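# Capacity of Gaussian Arbitrarily-Varying Fading Channels with Few Hidden Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseinigoki and Kosut showed that a strong jammer can shut down a Gaussian fast fading channel if it knows the fading gains, but not if it is ignorant of them. This paper asks how many of the $n$ gains have to be hidden. Codes are deterministic and energy constraints hold with probability one. The receiver knows every gain, the transmitter knows none, and the jammer knows all but $k=o(n)$ of them.

Suppose that the jammer also knows the message, and that $(k\log_2 n)/n\to\kappa$. If the jammer has at least half the received signal power, we show that the capacity is exactly $\min\{C^*,\kappa/2\}$, where $C^*$ is the single-letter correlated-jamming rate. For any jammer power the capacity is at most $\min\{C^*,C_0+\kappa/2\}$, where $C_0$ is the capacity for $k=0$. This bound is attained if $\kappa=0$, if $\kappa\ge 2C^*$, or if the gains known to the jammer are constant.

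When the jammer learns each hidden gain one symbol late, these results still hold if the hidden gains come last in the block. If they come first, they add nothing to the capacity. Finally, against a jammer that does not know the message, any $k\to\infty$ prevents the capacity from dropping to zero, and no bounded $k$ does.

## I. Introduction

Fading is usually an obstacle to wireless communication. In the presence of a jammer it can also be a defense, because it marks the legitimate signal with a pattern that the receiver can measure and the jammer may be unable to copy. It is hard to keep an entire fading process secret, so one would like to know how much secrecy is needed.

The Gaussian arbitrarily-varying channel (AVC) was studied with random codes by Hughes and Narayan [2] and with deterministic codes by Csiszár and Narayan [3]. A jammer at least as strong as the transmitter can send a forged codeword. This attack, called symmetrization, makes the deterministic capacity zero. Hosseinigoki and Kosut [1] added fast fading known to the receiver. They found that a strong jammer can symmetrize when it knows the gains, while the capacity is always positive when it does not. Their jammer is ignorant of the message.

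Pereg and Steinberg [4] treated discrete AVCs in which only some known positions are non-symmetrizable, again with a jammer ignorant of the message. Their capacity theorem assumes that the number of such positions is zero or linear in $n$. They remark that a polylogarithmic number suffices in the absence of power constraints.

A jammer that knows the message is much stronger. Without fading or noise, the capacity is then a sphere packing exponent, which vanishes once the jammer has half the signal power [5], [6]. Higher rates are possible with list decoding [6]. They are described by the correlated-jamming game, studied in [7] and, with fading, in [8]. A list can be resolved by $O(\log n)$ bits of randomized side information or secret key [9], [10]. Deterministic side information, however, must in general have linear length [9]. This suggests that a deterministic code needs a constant fraction of the gains to be hidden.

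We show that a vanishing fraction is enough, and we prove matching converses. Let $k=o(n)$ be the number of hidden gains.

- If the jammer knows the message, $O(n/\log n)$ hidden gains suffice to reach the correlated-jamming rate, and $o(n/\log n)$ do not increase the capacity at all.
- Between these extremes each hidden gain is worth $\frac12\log n$ bits. We prove this when the jammer has at least half the received signal power, and for every jammer power when the remaining gains are constant.
- If that jammer learns the hidden gains with a delay, they keep this value at the end of the block and lose it at the start.
- If the jammer does not know the message, $k\to\infty$ is necessary and sufficient for positive capacity against a jammer stronger than the received signal.

Our decoder forms a short list and then compares the candidates in pairs, as Csiszár and Körner did for discrete channels [11]. The hidden positions carry a tag that only has to be recognized and is never decoded. This resembles deterministic identification, where $k$ Gaussian channel uses support $2^{\Theta(k\log k)}$ messages [12]. The constant there was recently shown to be $1/2$ [13]. Those works have no jammer, whereas ours knows the tag and may have enough energy to erase its mean entirely. We know of no earlier result in which the $k\log k$ scale determines the transmission capacity of a jammed channel.

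Sec. II defines the model, Sec. III states the results, and Sec. IV collects the tools. Secs. V–VII contain the converse and achievability proofs, and the Appendix proves the lemmas.

*Notation:* Vectors are bold, $\circ$ is the entrywise product, and $\|\cdot\|$ is the Euclidean norm. We write $[N]=\{1,\dots,N\}$, $|x|^+=\max\{x,0\}$ and $C(x)=\frac12\log(1+x)$. Logarithms have base 2, and TV is total variation distance.

## II. Problem Statement

A block of $n$ channel uses is divided into $k$ *hidden* positions and $\ell=n-k$ *exposed* positions. The division is public. The two parts of the output are

$$\mathbf Y=\mathbf G\circ\mathbf x+\mathbf s+\mathbf V\in\mathbb R^{\ell},\qquad \mathbf Z=\mathbf H\circ\mathbf t+\mathbf w+\mathbf V'\in\mathbb R^{k}. \tag{1}$$

The exposed gains $G_i$ are i.i.d. copies of $G$, with $0<\mu:=\mathbb EG^2<\infty$. The hidden gains $H_i$ are i.i.d. copies of a non-constant $H$, with $\mu_H:=\mathbb EH^2<\infty$. The noise entries are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. All these variables are independent. The channel of [1] has $H$ distributed as $G$. A constant $G$ gives the ordinary Gaussian AVC with $k$ faded symbols.

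An $(N,n)$ code consists of:

- a message set $[N]$;
- a deterministic encoder $m\mapsto(\mathbf x(m),\mathbf t(m))$ with $\|\mathbf x(m)\|^2+\|\mathbf t(m)\|^2\le nP$;
- a decoder that maps $(\mathbf G,\mathbf H,\mathbf Y,\mathbf Z)$ to $[N]$.

We call $\mathbf t(m)$ the *tag*. The jammer must always satisfy $\|\mathbf s\|^2+\|\mathbf w\|^2\le n\Lambda$. Here $P,\Lambda>0$. In [1] the constraint on a jammer that knows the gains is written in expectation. We impose it with probability one, as in [3], [4], because a jammer constrained only in expectation can overwhelm a fixed fraction of the blocks [2].

The jammer knows the code and all of $\mathbf G$ in advance, and it never sees the noise. We consider four cases.

- **Oblivious:** $(\mathbf s,\mathbf w)$ is a function of $\mathbf G$.
- **Informed:** $(\mathbf s,\mathbf w)$ is a function of $(m,\mathbf G)$.
- **Delayed, hidden positions last:** $\mathbf s$ is a function of $(m,\mathbf G)$, and $w_i$ is a function of $(m,\mathbf G,H_1,\dots,H_{i-1})$.
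- **Delayed, hidden positions first:** $w_i$ is as in the previous case, and $\mathbf s$ is a function of $(m,\mathbf G,\mathbf H)$.

In the oblivious case the error probability is averaged over messages, as in [1]. In the other cases it is maximized over messages. Its supremum over jamming strategies is denoted $P_e$. Private randomness at the jammer does not change $P_e$.

Given a sequence $k=k_n$, a rate $R$ is achievable if for all large $n$ there are codes with $N\ge2^{nR}$ and $P_e\to0$. The four capacities are denoted $C_{\rm O}$, $C_{\rm I}$, $C_{\rm last}$ and $C_{\rm first}$. We write $C_0=C_0(P,\Lambda)$ for the value of $C_{\rm I}$ when $k=0$.

## III. Main Results

Let $F(b,u)=C\big(b^2/(u^2+\sigma^2)\big)$, and define

$$C^*=\inf_{a,u:\ \mathbb E[a(G)^2+u(G)^2]\le\Lambda}\mathbb E\,F\big(\sqrt P\,G+a(G),\,u(G)\big), \tag{2}$$

$$\bar C=\inf_{u:\ \mathbb E\,u(G)^2\le\Lambda}\mathbb E\,F\big(\sqrt P\,G,\,u(G)\big). \tag{3}$$

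In (2) the jammer divides its power between cancelling the signal and adding noise. In (3) it only adds noise. Thus $\bar C$ is the expression for $C_{\rm U,N}$ in [1], which holds there for $\Lambda<\mu P$ and is replaced by zero otherwise.

We have $C^*>0$ if and only if $\Lambda<\mu P$. Indeed, for $\Lambda\ge\mu P$ one can take $a(G)=-\sqrt P\,G$. Conversely, suppose the objective in (2) tends to zero along admissible pairs. Since $u$ is bounded in mean square, $a(G)\to-\sqrt P\,G$ in probability, and Fatou's lemma gives $\mu P\le\Lambda$. The same reasoning shows that $\bar C>0$ always.

**Theorem 1.** Let $k=o(n)$ and $(k\log n)/n\to\kappa\in[0,\infty]$. Then

$$\max\Big\{C_0,\ \min\Big\{C^*,\frac\kappa2\Big\}\Big\}\le C_{\rm I}\le\min\Big\{C^*,\ C_0+\frac\kappa2\Big\}. \tag{4}$$

In particular, $C_{\rm I}=C_0$ if $\kappa=0$, and $C_{\rm I}=C^*$ if $\kappa\ge2C^*$. Moreover,

$$C_{\rm I}=\min\{C^*,\ \kappa/2\}\qquad\text{if }\Lambda\ge\mu P/2, \tag{5}$$

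$$C_{\rm I}=\min\{C^*,\ C_0+\kappa/2\}\qquad\text{if }G\text{ is constant}. \tag{6}$$

For jammer powers between $\mu P/2$ and $\mu P$ there is a finer statement, which covers all scales of $k$ below saturation. Let $N^*(n,k,\epsilon)$ be the largest size of a code with $P_e\le\epsilon$ against the informed jammer.

**Theorem 2.** Let $\mu P/2<\Lambda<\mu P$ and $0<R<C^*$. For each sufficiently small $\epsilon>0$ there are constants $c$ and $n_0$ such that

$$(k/c)^{k/2}\le N^*(n,k,\epsilon)\le(ck)^{k/2} \tag{7}$$

whenever $n\ge n_0$, $k\ge1$ and $\frac k2\log k\le nR$.

**Theorem 3.** Theorems 1 and 2 also hold for the delayed jammer with hidden positions last. In contrast, $C_{\rm first}=C_0$ for every $k=o(n)$.

**Theorem 4.** Let $k=o(n)$. If $k\to\infty$, then $C_{\rm O}=\bar C$ for every $\Lambda$. If $k\not\to\infty$ and $\Lambda>\mu P$, then $C_{\rm O}=0$.

For example, take $G=1$, $P=1$, $\Lambda=1/2$ and $\sigma^2=1/8$. The minimum in (2) is at $a=-5/8$, so

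$$C_{\rm I}=C_{\rm last}=\tfrac12\min\{\kappa,\ \log(8/5)\},\qquad C_{\rm first}=0.$$

Even without jamming, the hidden positions carry only $o(n)$ bits of mutual information. Nevertheless they can raise the number of message bits by an amount linear in $n$. The formulas do not depend on the law of $H$, so a two-valued gain, with at most one bit of entropy, is also worth $\frac12\log n$ bits. In (6) the increase in capacity is determined although $C_0$ itself contains the sphere packing problem.

## IV. Auxiliary Results and Tools

The lemmas below are proved in the Appendix. We use the standard fact that a ball of radius $r$ in $\mathbb R^d$ contains an $\eta$-net of size at most $(1+2r/\eta)^d$.

The first two lemmas show that about $k^{k/2}$ tags, and no more, can be told apart in pairs.

**Lemma 5.** There is a constant $c_1$, depending only on the channel, with the following property. For $k\ge1$, $\delta\in(0,1)$ and $D>0$, there is a set $\mathcal T$ of tags, each of energy at most $\delta nP$, with

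$$|\mathcal T|\ge\Big(\frac{\delta Pk}{e^2D^2}\Big)^{k/2}. \tag{8}$$

There are also statistics $\Delta(\mathbf t,\mathbf t')=-\Delta(\mathbf t',\mathbf t)$, computed from $(\mathbf H,\mathbf Z)$, such that when $\mathbf t\in\mathcal T$ is sent,

$$\mathbb P\{\Delta(\mathbf t,\mathbf t')\le0\}\le c_1/D^2\qquad\text{for each }\mathbf t'\in\mathcal T\setminus\{\mathbf t\}.$$

This holds whenever $\|\mathbf w\|^2\le n\Lambda$ and each $w_i$ is a function of $H_1,\dots,H_{i-1}$.

We say that $\mathbf t$ *beats* $\mathbf t'$ if $\Delta(\mathbf t,\mathbf t')>0$.

**Lemma 6.** Let $\delta,\eta\in(0,1)$. Let $\mathbf W$ be uniform on the ball of radius $\sqrt{\delta n\Lambda}$ in $\mathbb R^k$, independent of everything else. Let $\nu_{\mathbf t}$ be the law of $(\mathbf H,\ \mathbf H\circ\mathbf t+\mathbf W+\mathbf V')$. The set $\{\mathbf t:\|\mathbf t\|^2\le nP\}$ can be divided into at most $(c_2k)^{k/2}$ cells, where

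$$c_2=\Big(1+\frac4\eta\sqrt{\frac{\mu_HP}{\delta\Lambda}}\Big)^2,$$

so that ${\rm TV}(\nu_{\mathbf t},\nu_{\mathbf t'})\le\eta$ within each cell. For $k=0$ there is one cell.

Next we define a score for the exposed positions. Given $\delta\in(0,1)$, put $P_\delta=(1-\delta)P$ and $\Lambda_\delta=(1+\delta)\Lambda$. Fix a quantizer $G\mapsto\tilde G$ with $\mathbb E(G-\tilde G)^2\le\delta^2$. It has classes $A_1,\dots,A_J$, values $\tilde g_j$ and probabilities $p_j>0$.

The *pattern* $\pi\in[J]^\ell$ of a gain vector records the class of each entry. Let $\ell_j$ be the number of positions in class $j$, and let $\mathbf y_{[j]}$ be the corresponding subvector of $\mathbf y$. The pattern is *regular* if $|\ell_j/\ell-p_j|\le\ell^{-1/3}$ for all $j$.

For $\mathbf x$ with no zero entry, let

$$b_j(\mathbf y)=\frac{\langle\mathbf y_{[j]},\mathbf x_{[j]}\rangle}{\sqrt{\ell_j}\,\|\mathbf x_{[j]}\|},\qquad u_j(\mathbf y)=\frac{\|\mathbf y_{[j]}^\perp\|}{\sqrt{\ell_j}},$$

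where $\mathbf y_{[j]}^\perp$ is the component orthogonal to $\mathbf x_{[j]}$. Thus $b_j^2+u_j^2=\|\mathbf y_{[j]}\|^2/\ell_j$. Define

$$\Phi_\pi(\mathbf x,\mathbf y)=\sum_j\frac{\ell_j}{\ell}\log\frac{\max\{\|\mathbf y_{[j]}\|/\sqrt{\ell_j},\ \sigma\}}{\max\{u_j(\mathbf y),\ \sigma\}},\qquad \Psi_\pi(\mathbf x,\mathbf z)=\sum_j\frac{\ell_j}{\ell}F\big(b_j(\mathbf z),u_j(\mathbf z)\big).$$

Let $\mathbb S$ be the sphere $\|\mathbf x\|^2=\ell P_\delta$ in $\mathbb R^\ell$, and let $\mathbf X$ be uniform on $\mathbb S$. A point of $\mathbb S$ is *flat* if $0<|x_i|\le\ell^{1/4}$ for all $i$. Note that $\mathbf X$ is flat with probability $1-o(1)$. Finally, put

$$\lambda=\frac{\log e}{\sigma},\qquad r_0=\sqrt{\mu P}+\sqrt{2\Lambda}+\sigma+1.$$

**Lemma 7.** As $\ell\to\infty$, the following hold uniformly over regular patterns and over all fixed vectors involved.

(a) $|\Phi_\pi(\mathbf x,\mathbf y)-\Phi_\pi(\mathbf x,\mathbf y')|\le2\lambda\|\mathbf y-\mathbf y'\|/\sqrt\ell$.

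(b) For fixed $r>0$, $\ \mathbb P\{\Phi_\pi(\mathbf X,\mathbf y)\ge r\}\le2^{-\ell(r-o(1))}$.

(c) For fixed $\eta>0$, $\ \mathbb P\{\Phi_\pi(\mathbf x,\mathbf z+\mathbf V)<\Psi_\pi(\mathbf x,\mathbf z)-\eta\}$ is exponentially small in $\ell$.

**Lemma 8.** Fix $\gamma>0$. For every sufficiently small $\delta$, the following hold as $\ell\to\infty$.

(a) Uniformly over flat $\mathbf x$ and strategies $\mathbf s(\mathbf G)$ with $\|\mathbf s\|^2\le\ell\Lambda_\delta$, with probability $1-o(1)$ the pattern $\pi$ of $\mathbf G$ is regular and

$$\|(\mathbf G-\tilde{\mathbf G})\circ\mathbf x\|\le\delta\sqrt{\ell P},\qquad\|\mathbf Y\|\le r_0\sqrt\ell,\qquad\Phi_\pi(\mathbf x,\mathbf Y)\ge C^*-\gamma.$$

(b) Let $\pi$ be regular, with quantized gain vector $\tilde{\mathbf g}$, and let $\mathbf s$ be fixed with $\|\mathbf s\|^2\le\ell\Lambda_\delta$. Then

$$\mathbb P\{\Phi_\pi(\mathbf X,\ \tilde{\mathbf g}\circ\mathbf X+\mathbf s+\mathbf V)<\bar C-\gamma\}$$

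is exponentially small, uniformly in $\pi$ and $\mathbf s$.

(c) There is a constant $L$ with the following property for all large $\ell$. Let $\mathcal B\subset\mathbb S$ have $N_0$ points, and let $1\le N_0N_1\le2^{\ell(C^*-4\gamma)}$. Then there are orthogonal matrices $Q_1,\dots,Q_{N_1}$ such that:

- the points $Q_i\mathbf x$, $\mathbf x\in\mathcal B$, have no zero entry, and at least half of them are flat;
- for every regular $\pi$ and every $\|\mathbf y\|\le r_0\sqrt\ell$, the set

$$\mathcal L(\pi,\mathbf y)=\{i:\ \Phi_\pi(Q_i\mathbf x,\mathbf y)\ge C^*-\gamma\text{ for some }\mathbf x\in\mathcal B\}$$

has at most $L$ elements.

**Lemma 9.** The function $C_0(P,\Lambda)$ is continuous on $(0,\infty)^2$. It is unchanged if the decoder may use private randomness.

We also use a padding observation. Suppose a code on the $\ell$ exposed positions has energy at most $nP$ and withstands informed jamming of energy $n\Lambda'$. Append $k$ zeros, which the decoder ignores. The result is a length-$n$ code with the same error bound for the channel with no hidden gains and powers $(P,\Lambda')$.

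## V. Capacity Proof with Message Available at Jammer

This section proves Theorems 1 and 2.

### A. Converse Proof

For the first two bounds, consider codes with $N\ge2^{nR}$ and $P_e\to0$.

*1) The bound $C^*$.* We use the cancel-and-add-noise attack of [6], [7]. Fix bounded functions $a,u$ with $\mathbb E[a(G)^2+u(G)^2]<\Lambda$. Since $F$ is Lipschitz (Appendix D), truncation and scaling show that such pairs approach the infimum in (2).

For each message, the set $\{i:x_i(m)^2>\sqrt n\}$ has at most $P\sqrt n$ elements. There are only $2^{o(n)}$ such sets. We may therefore pass to a subcode of size $2^{n(R-o(1))}$ on which this set is a fixed $\mathcal S$.

On the exposed positions outside $\mathcal S$, the jammer sends

$$S_i=a(G_i)\,x_i/\sqrt P+u(G_i)\,\Xi_i,$$

where the $\Xi_i$ are independent standard Gaussians. Elsewhere it sends zero. Its energy has mean at most $n\,\mathbb E[a^2+u^2]$ and variance $O\big(\sum_{i\notin\mathcal S}(x_i^4+1)\big)=O(n^{3/2})$. So the energy exceeds $n\Lambda$ with probability $o(1)$. A jammer that stays silent in that event is admissible. Hence the subcode has vanishing error over the memoryless channel produced by the unmodified attack.

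At most $k'=k+\lceil P\sqrt n\rceil=o(n)$ positions are unjammed. Fano's inequality, the Gaussian bound on each position, and concavity give

$$n(R-o(1))\le n\,\mathbb E\,F\big(\sqrt P\,G+a(G),u(G)\big)+k'\,C\Big(\frac{nP\max\{\mu,\mu_H\}}{k'\sigma^2}\Big).$$

The last term is $o(n)$, so $R\le C^*$.

*2) The bound $C_0+\kappa/2$.* Assume $\kappa<\infty$. Apply Lemma 6 with fixed $\delta$ and $\eta=1/\log n$. The logarithm of the number of cells is at most

$$\tfrac k2\log n+k\log\log n+O(k)=n(\kappa/2+o(1)).$$

Keep only the messages whose tags lie in the most populated cell, and fix $\mathbf t_0$ in that cell. Define a new decoder that discards the true $(\mathbf H,\mathbf Z)$, draws a substitute from $\nu_{\mathbf t_0}$, and runs the original decoder.

Let $\mathbf s(m,\mathbf G)$ be any strategy of energy at most $(1-\delta)n\Lambda$. Together with $\mathbf w=\mathbf W$, it is admissible against the original code. For a given message, $(\mathbf H,\mathbf Z)$ is then independent of $(\mathbf G,\mathbf Y)$, and its law is within $\eta$ of $\nu_{\mathbf t_0}$. Thus the new decoder errs with probability at most $P_e+\eta\to0$.

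By padding and Lemma 9, $R-\kappa/2\le C_0(P,(1-\delta)\Lambda)$. Letting $\delta\to0$ gives $R\le C_0+\kappa/2$.

*3) The upper bound in (7).* Let $\Lambda>\mu P/2$. We apply the Plotkin argument within one cell. Choose $\delta\in(0,1)$ and an integer $M_0\ge2$ such that

$$q:=1-\frac{M_0}{M_0-1}\cdot\frac{\mu P}{2(1-\delta)\Lambda}>0.$$

Apply Lemma 6 with $\eta=1/2$, and suppose that one cell contains the tags of $M_0$ messages. The sum of $\|\mathbf x(m)-\mathbf x(m')\|^2$ over ordered pairs of these messages is at most $2M_0^2nP$. So two of them, with exposed parts $\mathbf x$ and $\mathbf x'$, satisfy

$$\|\mathbf x-\mathbf x'\|^2\le\frac{2nPM_0}{M_0-1}.$$

By Markov's inequality, with probability at least $q$ we have $\frac14\|\mathbf G\circ(\mathbf x-\mathbf x')\|^2\le(1-\delta)n\Lambda$. On this event the jammer sends $\mathbf w=\mathbf W$ and chooses $\mathbf s$ so that

$$\mathbf Y=\tfrac12\,\mathbf G\circ(\mathbf x+\mathbf x')+\mathbf V,$$

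whichever of the two messages was sent. Given such a $\mathbf G$, the two output laws are within total variation $1/2$. The two conditional error probabilities therefore sum to at least $1/2$, and $P_e\ge q/4$.

Consequently $P_e<q/4$ implies $N\le M_0(c_2k)^{k/2}$, which gives the upper bound in (7). For $k=0$ it implies $N\le M_0$. Thus $C_0=0$ for $\Lambda>\mu P/2$, and by Lemma 9 also for $\Lambda=\mu P/2$. In particular, (5) follows from (4).

### B. Achievability Proof

Every rate below $C_0$ is achievable by ignoring the hidden positions. Indeed, $n\Lambda\le\ell\Lambda_\delta$ for large $n$, and $C_0(P,\Lambda_\delta)\to C_0$ as $\delta\to0$.

We now give one construction for all the remaining lower bounds. We analyze it against the delayed jammer with hidden positions last, which includes the informed jammer. Fix $\gamma>0$, take $\delta$ small and $L$ as in Lemma 8, and assume $n\le(1+\delta)\ell$.

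*Codebook generation:* Start from a base code $\mathcal B\subset\mathbb S$ of size $N_0$, of one of two kinds.

- For general $G$, let $\mathcal B$ be a single point, and put $\epsilon_0=0$.
- For constant $G$, we may also let $\mathcal B$ be any code with maximal error $\epsilon_0$ against informed jamming of energy $\ell\Lambda_\delta$.

Take $\mathcal T$ from Lemma 5, and let $N_1$ satisfy

$$N_1\le|\mathcal T|,\qquad N_0N_1\le2^{\ell(C^*-4\gamma)}. \tag{9}$$

Choose distinct tags $\mathbf t_1,\dots,\mathbf t_{N_1}\in\mathcal T$, and take $Q_1,\dots,Q_{N_1}$ from Lemma 8(c). The messages are the pairs $(i,\mathbf x)\in[N_1]\times\mathcal B$ for which $Q_i\mathbf x$ is flat. There are at least $N_0N_1/2$ of them.

*Encoding:* For message $(i,\mathbf x)$, send $(Q_i\mathbf x,\mathbf t_i)$. The energy is at most $\ell P_\delta+\delta nP\le nP$.

*Decoding:* If $\pi$ is regular and $\|\mathbf Y\|\le r_0\sqrt\ell$, form the list $\mathcal L(\pi,\mathbf Y)$. Find the index $\hat\imath$ in the list whose tag beats the tags of all other indices in the list. By antisymmetry there is at most one. Then apply the decoder of $\mathcal B$ to $Q_{\hat\imath}^{-1}\mathbf Y$. If any step fails, output an arbitrary message.

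*Analysis of the probability of error:* Fix a message $(i,\mathbf x)$ and a strategy. By Lemma 8(a), with probability $1-o(1)$ the list is formed and contains $i$.

The list is a function of $(\mathbf G,\mathbf V)$, which is independent of $(\mathbf H,\mathbf V')$. Condition on $(\mathbf G,\mathbf V)$. The competitors are now at most $L$ fixed tags. By Lemma 5, $\mathbf t_i$ beats all of them except with probability $Lc_1/D^2$. The union bound does not involve the total number of tags.

If $N_0=1$, nothing remains to be decoded. Otherwise $G$ equals a constant $g$, and

$$Q_i^{-1}\mathbf Y=g\mathbf x+Q_i^{-1}\mathbf s+Q_i^{-1}\mathbf V.$$

The jamming energy and the law of the noise are unchanged, so the base decoder errs on this vector with probability at most $\epsilon_0$. Altogether,

$$P_e\le\epsilon_0+Lc_1/D^2+o(1), \tag{10}$$

where the last term does not depend on $k$ except through $\ell$.

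*Parameters for (4):* Assume $\kappa>0$ and $C^*>0$, since otherwise there is nothing to prove. Then $\log k\sim\log n$. With $D=\log n$, (8) gives

$$\log|\mathcal T|\ge(1-o(1))\tfrac k2\log n.$$

Given $0<R<\min\{C^*,\kappa/2\}$, choose $\gamma$ with $R<C^*-4\gamma$. Set $N_0=1$ and $N_1=2\lceil2^{nR}\rceil$. Then (9) holds for large $n$, and $P_e\to0$ by (10).

*Parameters for (6):* By (4) we may assume $C_0>0$ and $\kappa>0$. Take $0<R_0<C_0$ and $0<R_1<\kappa/2$ with $R_0+R_1<C^*$, and choose $\gamma$ with $R_0+R_1<C^*-4\gamma$.

By Lemma 9, for small $\delta$ there are codes of length $\ell-1$ and size $N_0=\lceil2^{(\ell-1)R_0}\rceil$ with vanishing error at powers $(P_\delta,(1+2\delta)\Lambda)$. Append to each codeword one coordinate, ignored by the decoder, that brings its energy to $\ell P_\delta$. For large $\ell$ we have $\ell\Lambda_\delta\le(\ell-1)(1+2\delta)\Lambda$, so this gives base codes with $\epsilon_0\to0$.

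With $D=\log n$ and $N_1=\lceil2^{nR_1}\rceil$, conditions (9) hold and $P_e\to0$. The rate tends to $R_0+R_1$, which proves (6).

*Parameters for (7):* Choose $\gamma$ with $R<C^*-4\gamma$. Take a constant $D$ with $Lc_1/D^2\le\epsilon/2$ and $e^2D^2\ge\delta P$. Let $N_0=1$, and let $N_1$ be the right side of (8) rounded up.

Then $N_1\le k^{k/2}+1\le2^{nR}+1$. The condition $k\log k\le2nR$ also forces $k/n\to0$ uniformly. So for large $n$, (9) holds and (10) gives $P_e\le\epsilon$. The code has at least $N_1/2$ messages, which proves the lower bound in (7). ∎

## VI. Capacity Proof with Hidden Gains Available at Jammer After a Delay

This section proves Theorem 3.

### A. Converse Proof

A delayed jammer can use any informed strategy, so the bounds of Sec. V-A apply to it. It remains to show that $C_{\rm first}\le C_0$. The attack has two phases, in the spirit of the causal attack in [16].

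Consider codes with $N\ge2^{nR}$ and $P_e\to0$, and let $M$ be a uniform message. Fix $\delta\in(0,1)$. On the hidden positions the jammer sends $\mathbf W$, uniform on the ball of radius $r=\sqrt{\delta n\Lambda}$. Before it chooses $\mathbf s$, it knows $\mathbf H$ and

$$\mathbf U=\mathbf H\circ\mathbf t(M)+\mathbf W.$$

Given $(\mathbf H,\mathbf U)=(\mathbf h,\mathbf u)$, the message is uniform on

$$\mathcal M(\mathbf h,\mathbf u)=\{m:\ \|\mathbf u-\mathbf h\circ\mathbf t(m)\|\le r\}.$$

We first show that this set is often large. Given $\mathbf H=\mathbf h$, the density of $\mathbf U$ is $|\mathcal M(\mathbf h,\mathbf u)|/(N\omega_kr^k)$, where $\omega_k$ is the volume of the unit ball. Put

$$r'=2\sqrt{n(\mu_HP+\Lambda)},\qquad\alpha=\tfrac14(r/r')^k=2^{-o(n)}.$$

Markov's inequality gives $\mathbb P\{\|\mathbf U\|>r'\}\le1/4$. Integrating the density over the ball of radius $r'$ then gives

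$$\mathbb P\{|\mathcal M(\mathbf H,\mathbf U)|<\alpha N\}\le\tfrac14+\alpha(r'/r)^k=\tfrac12. \tag{11}$$

Each pair $(\mathbf h,\mathbf u)$ defines a code on the exposed positions. Its codewords are $\mathbf x(m)$ for $m\in\mathcal M(\mathbf h,\mathbf u)$. Its decoder generates $\mathbf V'$ privately and runs the original decoder with $(\mathbf h,\mathbf u+\mathbf V')$ in place of $(\mathbf H,\mathbf Z)$. Let $\epsilon(m,\mathbf h,\mathbf u)$ be the worst error probability of message $m$ in this code, over strategies of energy $(1-\delta)n\Lambda$.

The jammer knows $(m,\mathbf h,\mathbf u)$, so it can come arbitrarily close to this worst case. It can do so measurably: because of the Gaussian noise, the conditional error probability is continuous in $\mathbf s$, so a countable dense set of choices suffices. Hence

$$\mathbb E\,\epsilon(M,\mathbf H,\mathbf U)\le P_e.$$

By (11), some $(\mathbf h,\mathbf u)$ has $|\mathcal M(\mathbf h,\mathbf u)|\ge\alpha N$ and an average of $\epsilon(m,\mathbf h,\mathbf u)$ over this set of at most $2P_e$. The better half of its messages form a code of rate at least $R-o(1)$ and maximal error at most $4P_e$. Padding and Lemma 9 give $R\le C_0(P,(1-\delta)\Lambda)$. Now let $\delta\to0$.

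### B. Achievability Proof

The case of hidden positions last was covered in Sec. V-B. If they come first, use the code that ignores them. The gains $\mathbf H$ then act only as private randomness for the jammer, so $C_{\rm first}\ge C_0$. ∎

## VII. Capacity Proof with Message Unavailable at Jammer

This section proves Theorem 4.

### A. Converse Proof

The first argument of Sec. V-A with $a=0$ gives $C_{\rm O}\le\bar C$. That attack does not use the message. Its energy has variance $O(n)$ with $\mathcal S=\emptyset$, so no subcode is needed.

Now let $\Lambda>\mu P$, and suppose that $k$ is bounded along a subsequence. Choose $\delta\in(0,1)$ with $q:=1-\mu P/((1-\delta)\Lambda)>0$. Along the subsequence, Lemma 6 with $\eta=1/2$ yields at most a constant number $K$ of cells. Let

$$\mathcal M_{\mathbf G}=\{m:\ \|\mathbf G\circ\mathbf x(m)\|^2\le(1-\delta)n\Lambda\}.$$

By Markov's inequality, $\mathbb E|\mathcal M_{\mathbf G}|\ge qN$.

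The jammer draws a uniform message $M'$. It sends $\mathbf s=\mathbf G\circ\mathbf x(M')$ if $M'\in\mathcal M_{\mathbf G}$, and $\mathbf s=\mathbf 0$ otherwise. It also sends $\mathbf w=\mathbf W$.

Fix $\mathbf G$, and take distinct $m,m'\in\mathcal M_{\mathbf G}$ with tags in the same cell. The output laws under $(M,M')=(m,m')$ and $(m',m)$ are within total variation $1/2$. So the two error probabilities sum to at least $1/2$. By Cauchy–Schwarz there are at least $|\mathcal M_{\mathbf G}|^2/K-N$ such ordered pairs. Averaging over $\mathbf G$,

$$P_e\ge\frac14\Big(\frac{q^2}K-\frac1N\Big).$$

Thus no positive rate is achievable.

### B. Achievability Proof

We use Ahlswede's elimination technique [14]. We also use the observation of Boche and Nötzel [15] that, with exponentially small error, the number of codebooks needed for a given error probability does not grow with $n$.

Fix $\gamma>0$ and $0<R<\bar C-4\gamma$. Take $\delta$ as in Lemma 8, small enough that $2\lambda\delta(\sqrt P+1)<\gamma$. Put $D=k^{1/4}$ and $T=\lceil k^{1/4}\rceil$. For large $k$, Lemma 5 provides $T$ tags $\mathbf t_1,\dots,\mathbf t_T$.

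*Codebook generation:* Draw $T$ independent codebooks $\{\mathbf x_i(m)\}_m$, each with $\lceil2^{\ell R}\rceil$ independent uniform points of $\mathbb S$.

A *state* is a pair $(\pi,\hat{\mathbf s})$, where $\pi$ is regular and $\hat{\mathbf s}$ belongs to a fixed $\delta\sqrt\ell$-net of the ball $\|\mathbf s\|^2\le\ell\Lambda_\delta$. There are at most $2^{c_3\ell}$ states, for a constant $c_3$.

For a state and a pair $(i,m)$, put $\hat{\mathbf Y}=\tilde{\mathbf g}\circ\mathbf x_i(m)+\hat{\mathbf s}+\mathbf V$. Say that a *failure* occurs if

$$\Phi_\pi(\mathbf x_i(m),\hat{\mathbf Y})<\bar C-\gamma\quad\text{or}\quad\Phi_\pi(\mathbf x_i(m'),\hat{\mathbf Y})\ge\bar C-3\gamma\ \text{ for some }m'\ne m.$$

By Lemmas 8(b) and 7(b), there is $c_4>0$ such that, for large $\ell$ and every state, the failure probability averaged over the codebook is at most $2^{-2c_4\ell}$.

Call a codebook *bad* for a state if its failure probability, averaged over $m$ and $\mathbf V$, exceeds $2^{-c_4\ell}$. By Markov's inequality this has probability at most $2^{-c_4\ell}$. Fix an integer $L'>c_3/c_4$. The probability that some state has at least $L'$ bad codebooks is at most

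$$2^{c_3\ell}\,T^{L'}\,2^{-c_4L'\ell}\to0.$$

We fix a realization in which no state has $L'$ bad codebooks and a fraction $1-o(1)$ of all codewords is flat.

*Encoding:* For message $(i,m)$, send $(\mathbf x_i(m),\mathbf t_i)$.

*Decoding:* Find the index $\hat\imath$ whose tag beats the other $T-1$ tags. Then find the unique $\hat m$ with $\Phi_\pi(\mathbf x_{\hat\imath}(\hat m),\mathbf Y)\ge\bar C-2\gamma$.

*Analysis of the probability of error:* By Lemma 5, the first step fails with probability at most $Tc_1/D^2$.

Let $\hat{\mathbf s}$ be a net point nearest to $\mathbf s(\mathbf G)$. The pair $(\pi,\hat{\mathbf s})$ is a function of $\mathbf G$, so it is independent of the message and of $\mathbf V$. Hence the probability that $\pi$ is regular and a failure occurs is at most $L'/T+2^{-c_4\ell}$.

By Lemma 8(a), with probability $1-o(1)$ the pattern is regular and $\|\mathbf Y-\hat{\mathbf Y}\|\le\delta(\sqrt P+1)\sqrt\ell$. By Lemma 7(a), replacing $\hat{\mathbf Y}$ with $\mathbf Y$ then changes every score by less than $\gamma$. So if there is no failure, the second step is correct. Therefore

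$$P_e\le Tc_1/D^2+L'/T+o(1)\to0.$$

The rate tends to $R$, which can be taken arbitrarily close to $\bar C$. ∎

## VIII. Conclusion

The protection that fading gives against jamming survives the disclosure of almost all the gains. Against an oblivious jammer, any unbounded number of hidden gains prevents symmetrization. Against a jammer that knows the message, the capacity moves from $C_0$ to $C^*$ on the scale $k\asymp n/\log n$.

One case of Theorem 1 is not settled. When $G$ is not constant, $\Lambda<\mu P/2$ and $0<\kappa<2C^*$, the bounds in (4) may differ, though by no more than $C_0$. The obstacle is that rotating a base code does not commute with fading. It would also be interesting to find the capacity against the delayed jammer when the hidden positions are spread through the block.

## Appendix

### A. Proof of Lemma 5

Let $A=\sqrt{\delta nP/k}$. Let $\mathcal T$ be a maximal subset of $[-A,A]^k$ whose pairwise distances in the norm $\|\cdot\|_1$ are at least $D\sqrt n$. The $\|\cdot\|_1$-balls of radius $D\sqrt n$ around its points cover the cube, and each has volume $(2D\sqrt n)^k/k!$. Hence

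$$|\mathcal T|\ge k!\Big(\frac A{D\sqrt n}\Big)^k\ge\Big(\frac{\sqrt{\delta Pk}}{eD}\Big)^k.$$

Put $\xi(h)=\mathbf 1\{h>\mathbb EH\}-\mathbb P\{H>\mathbb EH\}$. Then $|\xi|\le1$ and $\mathbb E\xi(H)=0$. Also $\beta:=\mathbb E[H\xi(H)]=\mathbb E|H-\mathbb EH|^+$ is positive, since $H$ is not constant. With $\mathbf d=\mathbf t-\mathbf t'$, define

$$\Delta(\mathbf t,\mathbf t')=\sum_{i=1}^k{\rm sgn}(d_i)\,\xi(H_i)\Big(Z_i-H_i\frac{t_i+t_i'}2\Big).$$

This is antisymmetric. When $\mathbf t$ is sent, the $i$th term equals

$${\rm sgn}(d_i)\,\xi(H_i)\,\big(H_id_i/2+w_i+V_i'\big).$$

Condition on $(H_j,V_j')_{j<i}$, which fixes $w_i$. The term then has mean $\beta|d_i|/2$ and second moment at most $\mu_Hd_i^2/2+2w_i^2+\sigma^2$. The centered terms are martingale differences, and $\|\mathbf d\|^2\le4nP$. Therefore

$$\mathbb E\Delta\ge\tfrac12\beta D\sqrt n,\qquad{\rm Var}\,\Delta\le n(2\mu_HP+2\Lambda+\sigma^2).$$

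Chebyshev's inequality gives the claim with $c_1=4(2\mu_HP+2\Lambda+\sigma^2)/\beta^2$. ∎

### B. Proof of Lemma 6

Let $r=\sqrt{\delta n\Lambda}$. Translating a ball of radius $r$ by $\mathbf v$ removes at most length $\|\mathbf v\|$ from each chord parallel to $\mathbf v$. Thus

$${\rm TV}(\mathbf W,\mathbf W+\mathbf v)\le\frac{\|\mathbf v\|\,\omega_{k-1}r^{k-1}}{\omega_kr^k}\le\frac{\sqrt k\,\|\mathbf v\|}r,$$

because $\omega_{k-1}/\omega_k\le\sqrt{(k+1)/(2\pi)}$. Adding $\mathbf V'$ cannot increase total variation. Taking $\mathbf v=\mathbf H\circ(\mathbf t-\mathbf t')$ and averaging over $\mathbf H$ gives

$${\rm TV}(\nu_{\mathbf t},\nu_{\mathbf t'})\le\sqrt{k\mu_H}\,\|\mathbf t-\mathbf t'\|/r.$$

So cells of diameter $\eta r/\sqrt{k\mu_H}$ suffice. A net of half this radius yields at most

$$\Big(1+\frac4\eta\sqrt{\frac{k\mu_HP}{\delta\Lambda}}\Big)^k\le(c_2k)^{k/2}$$

cells. ∎

### C. Proof of Lemma 7

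(a) The map $r\mapsto\log\max\{r,\sigma\}$ is $\lambda$-Lipschitz. So the $j$th logarithm in $\Phi_\pi$ changes by at most $2\lambda\|\mathbf y_{[j]}-\mathbf y'_{[j]}\|/\sqrt{\ell_j}$. Sum with weights $\ell_j/\ell$ and apply Cauchy–Schwarz.

(b) Let $\rho_j$ be the cosine of the angle between $\mathbf X_{[j]}$ and $\mathbf y_{[j]}$, with $\rho_j=0$ if $\mathbf y_{[j]}=\mathbf 0$. Then

$$\Phi_\pi(\mathbf X,\mathbf y)\le-\sum_j\frac{\ell_j}{2\ell}\log(1-\rho_j^2).$$

The directions of the $\mathbf X_{[j]}$ are independent and uniform. For a uniform unit vector in $\mathbb R^d$, the sum of squares of $d-2$ coordinates has distribution function $\tau^{(d-2)/2}$. Hence

$$\mathbb P\{1-\rho_j^2\le\tau\}\le\tau^{(\ell_j-2)/2},\qquad0\le\tau\le1. \tag{12}$$

So the independent variables $E_j=-\frac{\ell_j-2}2\ln(1-\rho_j^2)$ are stochastically dominated by standard exponentials. For a regular pattern, $\Phi_\pi\ge r$ implies $\sum_jE_j\ge(1-o(1))\ell r\ln2$. The Chernoff bound $\mathbb P\{\sum_jE_j\ge z\}\le\ell^Je^{-(1-1/\ell)z}$ finishes the proof.

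(c) Write $b_j=b_j(\mathbf z)$ and $u_j=u_j(\mathbf z)$. The norms $\|(\mathbf z+\mathbf V)_{[j]}\|$ and $\|(\mathbf z+\mathbf V)_{[j]}^\perp\|$ are 1-Lipschitz functions of $\mathbf V$. Their second moments are $\ell_j(b_j^2+u_j^2+\sigma^2)$ and $\ell_j(u_j^2+\sigma^2)-\sigma^2$. Their variances are at most $\sigma^2$, by the Gaussian Poincaré inequality. So their means are within $2\sigma$ of

$$\sqrt{\ell_j(b_j^2+u_j^2+\sigma^2)}\qquad\text{and}\qquad\sqrt{\ell_j(u_j^2+\sigma^2)}.$$

By Gaussian concentration, both norms are within $\eta\sqrt{\ell_j}/(2\lambda)$ of these values, except with exponentially small probability. The $j$th logarithm in $\Phi_\pi$ is then within $\eta$ of $F(b_j,u_j)$. ∎

### D. Proof of Lemma 8

The function $F$ is the difference of $\frac12\log(b^2+u^2+\sigma^2)$ and $\frac12\log(u^2+\sigma^2)$. Each has gradient of norm at most $\lambda/2$, so $F$ is $\lambda$-Lipschitz. Let $a(G)$ and $u(G)$ be square integrable. Scaling them into the constraint set of (2), or dropping $a$ and scaling $u$ into that of (3), gives

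$$\mathbb E\,F(\sqrt P\,G+a,u)\ge C^*-\lambda\Big|\sqrt{\mathbb E[a^2+u^2]}-\sqrt\Lambda\Big|^+, \tag{13}$$

$$\mathbb E\,F(\sqrt P\,G+a,u)\ge\bar C-\lambda\sqrt{\mathbb Ea^2}-\lambda\Big|\sqrt{\mathbb Eu^2}-\sqrt\Lambda\Big|^+. \tag{14}$$

By the triangle inequality we also have

$$\big(\mathbb E(\sqrt{P_\delta}\,\tilde G-\sqrt P\,G)^2\big)^{1/2}\le\delta\sqrt P\,(1+\sqrt\mu). \tag{15}$$

Below, the constants in $O(\delta)$ depend only on $P,\Lambda,\mu,\sigma$, and not on the quantizer.

(a) For every $f$ with $\mathbb E|f(G)|<\infty$,

$$\frac1\ell\sum_ix_i^2f(G_i)\to P_\delta\,\mathbb Ef(G)$$

in probability, uniformly over flat $\mathbf x$. For bounded $f$ this holds because the variance is at most $P\sup f^2/\sqrt\ell$. The general case follows by truncation and Markov's inequality.

Apply this to $f(g)=g^2$, to the squared quantization error, and to the indicator of each class. Apply Chebyshev's inequality to the counts $\ell_j$ and to $\|\mathbf V\|^2$. With probability $1-o(1)$, the pattern is regular, the two norm bounds in (a) hold, and $\|\mathbf x_{[j]}\|^2/\ell_j=P_\delta+o(1)$ for all $j$.

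Condition on a $\mathbf G$ satisfying the statements that involve only $\mathbf G$. Write

$$\mathbf z=\mathbf G\circ\mathbf x+\mathbf s=\tilde{\mathbf G}\circ\mathbf x+\tilde{\mathbf s},\qquad\|\tilde{\mathbf s}\|/\sqrt\ell\le\sqrt{\Lambda_\delta}+\delta\sqrt P.$$

Then $b_j(\mathbf z)=\tilde g_j\sqrt{P_\delta}+b_j(\tilde{\mathbf s})+o(1)$ and $u_j(\mathbf z)=u_j(\tilde{\mathbf s})$. Moreover,

$$\sum_j\frac{\ell_j}\ell\big(b_j(\tilde{\mathbf s})^2+u_j(\tilde{\mathbf s})^2\big)=\frac{\|\tilde{\mathbf s}\|^2}\ell.$$

All these quantities are bounded as $\ell\to\infty$, so replacing $\ell_j/\ell$ by $p_j$ costs $o(1)$. Define

$$a(g)=b_j(\mathbf z)-\sqrt P\,g,\qquad u(g)=u_j(\mathbf z)\qquad\text{for }g\in A_j. \tag{16}$$

With expectations over a fresh copy of $G$, we have $\Psi_\pi(\mathbf x,\mathbf z)=\mathbb E\,F(\sqrt P\,G+a,u)+o(1)$. By (15) and the triangle inequality,

$$\sqrt{\mathbb E[a^2+u^2]}\le\sqrt\Lambda+O(\delta)+o(1).$$

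Hence (13) gives $\Psi_\pi(\mathbf x,\mathbf z)\ge C^*-O(\delta)-o(1)$. The noise $\mathbf V$ is independent of $\mathbf z$. For small $\delta$, Lemma 7(c) with $\eta=\gamma/2$ completes the proof.

(b) Let $\mathbf z=\tilde{\mathbf g}\circ\mathbf X+\mathbf s$, so that $b_j(\mathbf z)=\tilde g_j\|\mathbf X_{[j]}\|/\sqrt{\ell_j}+b_j(\mathbf s)$. Writing $\mathbf X$ as a normalized Gaussian vector shows that $\|\mathbf X_{[j]}\|^2/\ell_j$ concentrates exponentially at $P_\delta$. By (12), $b_j(\mathbf s)$ concentrates exponentially at zero. So except with exponentially small probability, $|b_j(\mathbf z)-\tilde g_j\sqrt{P_\delta}|\le\delta$ for all $j$.

The functions (16) then satisfy $\sqrt{\mathbb Ea^2}=O(\delta)$ and $\mathbb Eu^2\le\Lambda_\delta+o(1)$. By (14), $\Psi_\pi(\mathbf X,\mathbf z)\ge\bar C-O(\delta)-o(1)$. Now apply Lemma 7(c) as before.

(c) Draw the $Q_i$ independently from Haar measure. Each $Q_i\mathbf x$ is uniform on $\mathbb S$. Almost surely no point has a zero entry. By Markov's inequality, at least half the points are flat with probability $1-o(1)$.

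Take a $\gamma\sqrt\ell/(2\lambda)$-net of the ball $\|\mathbf y\|\le r_0\sqrt\ell$. The number of pairs $(\pi,\hat{\mathbf y})$, with $\pi$ regular and $\hat{\mathbf y}$ in the net, is at most $2^{c_5\ell}$, where $c_5=\log\big(J(1+4\lambda r_0/\gamma)\big)$.

Fix such a pair. Call $i$ a *hit* if some point of $Q_i\mathcal B$ has score at least $C^*-2\gamma$ at $\hat{\mathbf y}$. Different indices are hits independently. By Lemma 7(b), each is a hit with probability at most $N_02^{-\ell(C^*-3\gamma)}$ for large $\ell$. So the probability of more than $L$ hits is at most

$$\big(N_1N_0\,2^{-\ell(C^*-3\gamma)}\big)^{L+1}\le2^{-\gamma(L+1)\ell}.$$

Take $L=\lceil c_5/\gamma\rceil$. With probability $1-o(1)$, no pair has more than $L$ hits. By Lemma 7(a), every index in $\mathcal L(\pi,\mathbf y)$ is a hit at a net point nearest to $\mathbf y$. ∎

### E. Proof of Lemma 9

Given a randomized decoder, let a deterministic decoder output $m$ whenever the randomized one does so with conditional probability above $1/2$. By Markov's inequality, this at most doubles the error probability for every message and strategy. So private randomness does not change $C_0$.

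Clearly $C_0$ is nondecreasing in $P$ and nonincreasing in $\Lambda$. Continuity therefore follows from the inequality

$$C_0(P',\Lambda')\ge C_0(P,\Lambda)-\frac12\log\frac{P\Lambda'}{P'\Lambda}\qquad(P'\le P,\ \Lambda'\ge\Lambda). \tag{17}$$

To prove it, take a code for $(P,\Lambda)$ and multiply its codewords by $\theta=\sqrt{\Lambda'/\Lambda}$. The receiver divides its output by $\theta$ and adds Gaussian noise of variance $\sigma^2(1-\theta^{-2})$. This code withstands jamming power $\Lambda'$, and it lies in the ball of radius $\theta\sqrt{nP}$.

By a theorem of Rogers [17], for fixed $\tau\ge1$ a ball of radius $\tau$ in $\mathbb R^n$ can be covered by $2^{o(n)}\tau^n$ unit balls. So some ball of radius $\sqrt{nP'}$ contains a fraction at least $2^{-o(n)}\big(P'/(\theta^2P)\big)^{n/2}$ of the codewords. Keep those codewords and subtract the center $\mathbf v$ of that ball from each. The receiver compensates by first adding $\mathbf G\circ\mathbf v$ to its output. This proves (17). ∎
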